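# Restricting Entropic Optimal Transport to a Weighted Subset of Near-Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sparse Sinkhorn solvers keep only a subset of the $n\times m$ source-target pairs. Chen, Li and Lu proved that the restricted solution converges to an optimal plan as the regularization $\varepsilon$ vanishes, provided that the subset contains the support of the maximum-entropy optimal plan. That support can have $nm$ entries, and the theorem gives no estimate for $\varepsilon>0$. We remove both limitations by giving the retained kernel entries weights that do not depend on $\varepsilon$. First, we extend the convergence theorem to weighted subsets. Second, for every cost and all marginals with $n\ge m\ge2$, we prove that some weighted subset of size $O(\delta^{-2}n\log m)$ serves all $\varepsilon$ at once. Its solution stays within $\delta$ of the full solution in cut norm, its value is accurate to $\delta^2\varepsilon$, and its limit is an exactly optimal plan. Finally, we show that this size is optimal already for two constant images with $n$ pixels, when $\delta$ is small and at least $n^{-1/4}$, and that unweighted subsets can need nearly quadratic size. The construction uses finitely many full plans, so we bound the size of the subset and not the time to find it.*

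## 1. Introduction

Optimal transport (OT), which goes back to Monge and Kantorovich, compares two measures by the least cost of moving one onto the other. For images it is usually computed by entropy regularization and the Sinkhorn algorithm [7]. Each iteration touches a dense $n\times m$ kernel, and the regularization parameter $\varepsilon$ is commonly lowered through many values during one run [3, 12, 15]. It is therefore useful to know how much of the kernel is needed along the whole regularization path.

One approach is to delete entries. Schmitzer [15] truncates the kernel repeatedly as $\varepsilon$ decreases, Ye et al. [18] screen out blocks, and Hsieh et al. [8] iterate on a precomputed sparse support. Chen, Li and Lu [1, Theorem 1] justify the use of a fixed subset $\mathcal N$. If $\mathcal N$ contains the support of the maximum-entropy optimal plan $\pi^*$, then the restricted problem is feasible, its solution tends to $\pi^*$, and its value tends to the OT cost. However, this hypothesis may force $|\mathcal N|=nm$, and the conclusion concerns only the limit. The exponential rates of [5, 17] describe the approach to the limit, but only below a threshold that depends on the cost.

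Another approach is to reweight the entries that are kept. Li et al. [11] sample the kernel and bound the error in the value at a fixed $\varepsilon$, under assumptions on the kernel. Degree-preserving graph sparsifiers [4, 10], applied to one regularized plan, give a coupling with $O((n+m)/\delta^2)$ entries and error $\delta$ in cut norm. Both guarantees are for a single value of $\varepsilon$. To our knowledge, no earlier result gives one sparse problem for all $\varepsilon$ with size independent of the cost.

This paper gives such a result. The cost can have arbitrarily many orders of magnitude, but the entropy changes by at most $\log\min\{n,m\}$ along the whole path. We build the subset on a hierarchy of entropy levels.

There are three contributions. Firstly, we prove a convergence theorem for weighted subsets that contains [1, Theorem 1] and also bounds the error at positive $\varepsilon$. Secondly, we show that its hypothesis can always be met by a weighted subset of near-linear size, with uniform accuracy in cut norm. This is our main result, Theorem 2. Thirdly, we prove a lower bound on images that matches this size for small $\delta\ge n^{-1/4}$, and we prove that the weights cannot be omitted.

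Section 2 fixes the notation. Section 3 states the convergence theorems, Section 4 constructs the subset, and Section 5 gives the lower bounds. Section 6 concludes, and the proofs are in the Appendix.

## 2. Discrete Optimal Transport and Its Regularization Path

**Notations.** We assume $n\ge m\ge2$ and write $\mathcal N_0=[n]\times[m]$. The support of a matrix is $\operatorname{spt}A$, the entrywise product is $\odot$, and $\|A\|_q$ is the entrywise $\ell_q$ norm. We use the cut norm in the form

$$\|A\|_\square=\max_{f\in[-1,1]^n,\ g\in[-1,1]^m}f^TAg\ \le\ \|A\|_1 .$$

The maximum is attained at sign vectors. Two plans at cut distance $\delta$ send the same mass, up to $\delta$, from any set of sources to any set of targets. For probability matrices, the relative entropy $\mathrm{KL}(P|Q)=\sum P_{ij}\log(P_{ij}/Q_{ij})$ satisfies the standard inequalities

$$\|P-Q\|_1^2\le2\,\mathrm{KL}(P|Q),\qquad \|\sqrt P-\sqrt Q\|_2^2\le \mathrm{KL}(P|Q).\tag{1}$$

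### 2.1. Couplings and Cost

Let $\mu\in\mathbb R^n$ and $\nu\in\mathbb R^m$ be probability vectors, with points of zero mass discarded. Let $\Pi$ be the set of their couplings and $\Pi^{\mathcal N}$ the set of those supported in $\mathcal N\subset\mathcal N_0$. The cost $c\in\mathbb R^{n\times m}$ is arbitrary. A coupling is *optimal* if it minimizes $\langle c,\pi\rangle$ over $\Pi$.

### 2.2. The Regularization Path

Put $H(\pi)=-\sum_{i,j}(\pi_{ij}\log\pi_{ij}-\pi_{ij})$ and

$$L(\varepsilon)=\min_{\pi\in\Pi}\ \langle c,\pi\rangle-\varepsilon H(\pi),\qquad 0\le\varepsilon<\infty.\tag{2}$$

For $\varepsilon>0$ the minimizer is denoted by $\pi_\varepsilon$. We complete the path with $\pi_0=\pi^*$, the optimal coupling of largest entropy, and $\pi_\infty=\mu\nu^T$. Write $\ell(\varepsilon)=\langle c,\pi_\varepsilon\rangle$ and $h(\varepsilon)=H(\pi_\varepsilon)$. The total change of entropy is the mutual information of $\pi^*$:

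$$I:=h(\infty)-h(0)=\mathrm{KL}(\pi^*|\mu\nu^T)\le\log m.\tag{3}$$

## 3. Optimal Transport Restricted on a Weighted Subset

The hypothesis $\operatorname{spt}\pi^*\subset\mathcal N$ can rule out any saving. Take $\mu$ uniform on the lower left quadrant of an image, $\nu$ uniform on the upper right quadrant, and the $\ell_1$ ground distance. Every coupling has the same cost, so $\pi^*=\mu\nu^T$ has full support. We therefore enlarge the class of restricted problems.

**Definition 1 (Weighted Restricted OT Problem)** *Let $w\in\mathbb R_+^{n\times m}$ and $\mathcal N=\operatorname{spt}w$. Define*

$$H_w(\pi)=-\sum_{(i,j)\in\mathcal N}\Big(\pi_{ij}\log\frac{\pi_{ij}}{w_{ij}}-\pi_{ij}\Big),\qquad L^w(\varepsilon)=\min_{\pi\in\Pi^{\mathcal N}}\ \langle c,\pi\rangle-\varepsilon H_w(\pi).\tag{4}$$

*The problem is feasible if $\Pi^{\mathcal N}\ne\emptyset$. In that case $\pi^w_\varepsilon$ is its minimizer for $0<\varepsilon<\infty$. The plan $\pi_0^w$ maximizes $H_w$ among the cheapest elements of $\Pi^{\mathcal N}$, and $\pi^w_\infty$ maximizes $H_w$ on $\Pi^{\mathcal N}$. We write $\ell^w(\varepsilon)=\langle c,\pi^w_\varepsilon\rangle$ and $h^w(\varepsilon)=H_w(\pi^w_\varepsilon)$.*

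The choice $w=\mathbf 1_{\mathcal N}$ is the restricted problem of [1]. In general the kernel becomes $w_{ij}e^{-c_{ij}/\varepsilon}$, and a Sinkhorn iteration still costs $O(|\mathcal N|)$ operations.

**Definition 2 (Exact Weights)** *The matrix $w$ is exact at $\tau\in[0,\infty]$ if*

$$w\odot\pi_\tau\in\Pi\qquad\text{and}\qquad\langle c,w\odot\pi_\tau\rangle=\langle c,\pi_\tau\rangle.\tag{5}$$

One marginal equation is redundant, so (5) consists of at most $n+m$ independent linear equations in $w$.

**Theorem 1** *Let $w\in\mathbb R_+^{n\times m}$.*

*(i) If $w$ is exact at $\tau$, then (4) is feasible, $\pi^w_\tau=w\odot\pi_\tau$, $\ell^w(\tau)=\ell(\tau)$ and $h^w(\tau)=h(\tau)$.*

*(ii) If $w\odot\pi^*\in\Pi$, then $w$ is exact at $0$, the coupling $w\odot\pi^*$ is optimal, and*

$$\lim_{\varepsilon\to0}\pi^w_\varepsilon=w\odot\pi^*,\qquad\lim_{\varepsilon\to0}L^w(\varepsilon)=L(0).$$

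*(iii) Let $w$ be exact at $\tau$ and at $\tau'\ge\tau$, and put $\eta=h(\tau')-h(\tau)$. For every $\varepsilon\in[\tau,\tau']$,*

$$\|\pi^w_\varepsilon-w\odot\pi_\tau\|_1\le\sqrt{2\eta},\qquad\|\pi_\varepsilon-\pi_\tau\|_1\le\sqrt{2\eta}.$$

*If moreover $\varepsilon<\infty$, then $|L^w(\varepsilon)-L(\varepsilon)|\le\eta\varepsilon$ and $|\ell^w(\varepsilon)-\ell(\varepsilon)|\le\eta\varepsilon$.*

When $w=\mathbf 1_{\mathcal N}$ and $\operatorname{spt}\pi^*\subset\mathcal N$, we have $w\odot\pi^*=\pi^*$, and parts (i) and (ii) give [1, Theorem 1]. Part (iii) places no restriction on the ratio $\tau'/\tau$. This allows a small subset to cover the whole path.

**Theorem 2** *There is an absolute constant $C$ with the following property. For all $c,\mu,\nu$, every $\delta\in(0,1]$ and every set $\mathcal F\subset\mathcal N_0$, possibly empty, there is $w\in\mathbb R_+^{n\times m}$ with $w=1$ on $\mathcal F$ and*

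$$|\operatorname{spt}w|\le|\mathcal F|+C\,\frac{(n+m)(1+I)}{\delta^2}\tag{6}$$

*such that:*

*(i) Problem (4) is feasible. As $\varepsilon\to0$, its solution converges to the optimal coupling $w\odot\pi^*$.*

*(ii) $\|\pi^w_\varepsilon-\pi_\varepsilon\|_\square\le\delta$ for every $\varepsilon\in[0,\infty]$.*

*(iii) $|L^w(\varepsilon)-L(\varepsilon)|\le\delta^2\varepsilon$ and $|\ell^w(\varepsilon)-\ell(\varepsilon)|\le\delta^2\varepsilon$ for every $\varepsilon\in[0,\infty)$.*

With $\mathcal F=\emptyset$, the size is $O(\delta^{-2}n\log m)$ by (3), however large $\operatorname{spt}\pi^*$ is. The bound involves neither the range of the cost, nor an optimality gap, nor the smallest mass. With $\mathcal F=\operatorname{spt}\pi^*$, the limit is $\pi^*$ itself, so the conclusions of [1, Theorem 1] hold together with (ii) and (iii).

Part (ii) also controls color transfer. For target colors $y_j\in[0,1]^3$, a plan $\pi$ recolors source $i$ by $\sum_j\pi_{ij}y_j/\mu_i$. The recolorings from $\pi^w_\varepsilon$ and $\pi_\varepsilon$ differ by at most $\delta$ per channel in $L^1(\mu)$.

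The cut norm in (ii) cannot be replaced by $\|\cdot\|_1$. In the quadrant example, every coupling on $\mathcal N$ is at $\ell_1$ distance at least $2(1-|\mathcal N|/nm)$ from $\pi^*$. Nevertheless, the scaling vectors of the sparse problem recover the dense plans in that norm.

**Corollary 1** *There is $w$ with $O(\delta^{-2}n\log m)$ nonzero entries that satisfies Theorem 2 (i)–(iii) and has the following property. For every $\varepsilon\in[0,\infty]$ there is $\tau\in(0,\infty]$ such that $(\pi^w_\tau)_{ij}=u_iw_{ij}e^{-c_{ij}/\tau}v_j$ for some positive $u,v$, and any such $u,v$ satisfy*

$$\sum_{(i,j)\in\mathcal N_0}\big|u_ie^{-c_{ij}/\tau}v_j-(\pi_\varepsilon)_{ij}\big|\le\delta .$$

Here and below, $1/\infty=0$.

## 4. Construct the Subset by a Multi-Scale Scheme in Entropy

The construction rests on the fact that a plan can move only by spending entropy.

**Lemma 1** *If (4) is feasible, then $\varepsilon\mapsto\pi^w_\varepsilon$ is continuous on $[0,\infty]$. For $0\le\tau\le\varepsilon\le\infty$,*

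$$\ell^w(\tau)\le\ell^w(\varepsilon),\qquad \mathrm{KL}(\pi^w_\tau|\pi^w_\varepsilon)\le h^w(\varepsilon)-h^w(\tau).\tag{7}$$

In particular $h$ is continuous and nondecreasing, which justifies the next definition.

**Definition 3 (Entropy Grid)** *Let $B=\max\{1,\lceil I\rceil\}$, let $J$ be the least integer with $2^{-J}\le\delta^2/32$, and let $T=B2^J$. An entropy grid is a sequence $0=\tau_0<\tau_1\le\dots\le\tau_T=\infty$ with*

$$h(\tau_k)=h(0)+kI/T .$$

*We say that $w$ is exact on the grid if it is exact at every $\tau_k$.*

Consecutive entropies differ by at most $2^{-J}$, and $T+1\le128B/\delta^2$. We start from $w\equiv1$ and repeatedly delete a fixed fraction of the entries while keeping $w$ exact on the grid. Only entries that are light in all $T+1$ plans can be changed safely. The next lemma finds many of them, with a bound that depends on $B$ and not on $T$.

**Lemma 2** *Let $w$ be exact on the grid and let $E\subset\operatorname{spt}w$ have $M\ge1$ elements. There is $G\subset E$ with $|G|\ge M/2$ such that*

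$$\big\|(w\odot\pi_{\tau_k})|_G\big\|_2\le625\sqrt{B/M}\qquad\text{for }0\le k\le T.$$

**Lemma 3** *Let $w$ be exact on the grid, let $E=\operatorname{spt}w\setminus\mathcal F$, and suppose that $M=|E|\ge8(T+1)(n+m)$. There is $w'\ge0$, exact on the grid and equal to $w$ outside $E$, such that*

$$|\operatorname{spt}w'\setminus\mathcal F|\le\tfrac{15}{16}M,\qquad\max_k\|(w'-w)\odot\pi_{\tau_k}\|_\square\le2500\sqrt{B(n+m)/M}.$$

Algorithm 1 summarizes the construction. We take $C=160000^2$ and make no attempt to optimize it.

**Algorithm 1** WeightedSubset$(c,\mu,\nu,\delta,\mathcal F)$

```
choose an entropy grid τ_0, ..., τ_T and the full plans on it
w ← all-ones matrix
while |spt w \ F| > C·B·(n+m)/δ² do
    w ← the matrix w' of Lemma 3
end while
Output w
```

**Remark 1** *Without the cut norm estimate the constant is small. Use $T=\max\{1,\lceil I/\eta\rceil\}$ equal entropy steps. The equations (5) on this grid have the solution $w\equiv1$, hence a basic nonnegative solution with at most $(T+1)(n+m)$ nonzero entries. By Theorem 1, it has an optimal limit and value error at most $\eta\varepsilon$ for all finite $\varepsilon$.*

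**Remark 2** *Sparsification by repeated partial coloring follows Reis and Rothvoss [14], and [10] adds linear constraints to preserve degrees. Our coloring step is the random walk of Lovett and Meka [13]. Inequality (7) comes from Csiszár's Pythagorean inequality [6]. Entropy has also been used to limit how often a fractional matching must be recomputed under edge deletions [2, 9]. The proof of Lemma 2 uses the dyadic decomposition of the Rademacher–Menshov theorem. What we add is that exactness on the grid passes (7), with the original entropies, to every intermediate sparse problem. A fourth-moment estimate then avoids the logarithmic loss of that decomposition.*

## 5. Lower Bounds

### 5.1. The Size Is Optimal for Images

One value of $\varepsilon$ needs only $O(n/\delta^2)$ entries [10]. For the whole path, the additional logarithm is necessary even between two identical constant images.

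**Theorem 3** *Fix $p\ge1$ and a norm $|\cdot|$ on $\mathbb R^2$. There is $\kappa\in(0,1]$, depending only on these, with the following property. Let $s$ be a power of two, let $\mu=\nu$ be uniform on the $s\times s$ grid of $n=s^2$ pixels, and let $c(x,y)=|x-y|^p$. Let $1/s\le\delta\le\kappa/8$. Suppose that for every $\varepsilon\in(0,\infty)$ some real matrix vanishing outside $\mathcal N$ is within $\delta$ of $\pi_\varepsilon$ in cut norm. Then*

$$|\mathcal N|\ge\frac{\kappa^2}{256}\cdot\frac{n\,\lfloor\log_2(\delta s)\rfloor}{\delta^2}.$$

For $n^{-1/4}\le\delta\le\kappa/8$ this is $\Omega(\delta^{-2}n\log n)$, which matches Theorem 2. The bound holds even if the weights may change with $\varepsilon$.

### 5.2. The Weights Are Necessary

Let $\mathrm{kl}(a,b)=a\log_2\frac ab+(1-a)\log_2\frac{1-a}{1-b}$.

**Theorem 4** *Let $n=m\ge2$ be a power of two and $0<\delta<1/4$. There is a cost with uniform marginals for which every feasible $w=\mathbf 1_{\mathcal N}$ satisfying Theorem 2 (ii) has*

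$$|\mathcal N|\ge n^{1+\mathrm{kl}(\delta,\,1/2-\delta)}.$$

The exponent tends to $2$ as $\delta\to0$. Thus Theorem 2 has no analogue for the unweighted restricted problem.

## 6. Conclusion

We extended the convergence theorem for restricted OT to weighted subsets. For every discrete problem, some weighted subset of size $O(\delta^{-2}n\log m)$ has an exactly optimal limit and follows the whole regularization path within $\delta$ in cut norm. This size is optimal on images in the range given after Theorem 3, and the weights are necessary. Like the hypothesis of [1, Theorem 1], the construction refers to solutions of the full problem. Finding the subset without them remains open.

## Appendix

### A. Proof of Lemma 1

For $\varepsilon\in(0,\infty]$, the plan $\pi^w_\varepsilon$ is the unique minimizer on the compact set $\Pi^{\mathcal N}$ of the strictly convex function

$$\Phi_\varepsilon(\pi)=\langle c,\pi\rangle/\varepsilon-H_w(\pi).$$

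This gives continuity on $(0,\infty]$. For $0<\varepsilon<\infty$, comparison with $\pi_0^w$ gives

$$0\le\ell^w(\varepsilon)-\ell^w(0)\le\varepsilon\big(h^w(\varepsilon)-h^w(0)\big).$$

Since $H_w$ is bounded on $\Pi^{\mathcal N}$, every limit point as $\varepsilon\to0$ has cost $\ell^w(0)$ and weighted entropy at least $h^w(0)$. It therefore equals $\pi^w_0$.

For (7) we may assume $\tau<\varepsilon$. The cost inequality is clear if $\tau=0$. Otherwise, adding $\Phi_\tau(\pi^w_\tau)\le\Phi_\tau(\pi^w_\varepsilon)$ and $\Phi_\varepsilon(\pi^w_\varepsilon)\le\Phi_\varepsilon(\pi^w_\tau)$ gives

$$(1/\tau-1/\varepsilon)\big(\ell^w(\tau)-\ell^w(\varepsilon)\big)\le0.$$

Because $z\log z$ has slope $-\infty$ at zero, $\pi^w_\varepsilon$ is positive wherever some $P\in\Pi^{\mathcal N}$ is positive. The difference $\Phi_\varepsilon(P)-\Phi_\varepsilon(\pi^w_\varepsilon)$ then equals $\mathrm{KL}(P|\pi^w_\varepsilon)$ plus the derivative of $\Phi_\varepsilon$ at $\pi^w_\varepsilon$ in the direction $P-\pi^w_\varepsilon$. That derivative is nonnegative. With $P=\pi^w_\tau$ we obtain

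$$\mathrm{KL}(\pi^w_\tau|\pi^w_\varepsilon)\le\frac{\ell^w(\tau)-\ell^w(\varepsilon)}{\varepsilon}+h^w(\varepsilon)-h^w(\tau)\le h^w(\varepsilon)-h^w(\tau).\qquad\blacksquare$$

### B. Proof of Theorem 1

*(i)* The problem is feasible because $w\odot\pi_\tau\in\Pi^{\mathcal N}$.

First let $\tau\in(0,\infty]$. The plan $\pi_\tau$ is positive, so there are Lagrange multipliers $a,b$ with

$$\log(\pi_\tau)_{ij}=a_i+b_j-c_{ij}/\tau.\tag{8}$$

On $\mathcal N$, the gradient of $\Phi_\tau$ at $w\odot\pi_\tau$ is $(a_i+b_j)$. It is orthogonal to every difference of couplings, so $\pi^w_\tau=w\odot\pi_\tau$. By (5) the costs agree, and

$$H_w(w\odot\pi_\tau)=1-\langle a,\mu\rangle-\langle b,\nu\rangle+\ell(\tau)/\tau=H(\pi_\tau).$$

Now let $\tau=0$ and $S=\operatorname{spt}\pi^*$. We claim that the optimal couplings are exactly the elements of $\Pi^S$. The slope argument of Appendix A, applied on the optimal face, shows that every optimal coupling is supported in $S$. Conversely, if $P\in\Pi^S$, then $\pi^*+t(\pi^*-P)\in\Pi$ for small $t>0$. This forces $\langle c,P\rangle\le\langle c,\pi^*\rangle$ and proves the claim.

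Thus $\pi^*$ maximizes $H$ on $\Pi^S$, and $\log\pi^*_{ij}=a_i+b_j$ on $S$ for some $a,b$. Since $w\odot\pi^*\in\Pi^{S\cap\mathcal N}$, the cheapest elements of $\Pi^{\mathcal N}$ form the set $\Pi^{S\cap\mathcal N}$. On $S\cap\mathcal N$, the gradient of $-H_w$ at $w\odot\pi^*$ is $(a_i+b_j)$. Hence $\pi^w_0=w\odot\pi^*$, the costs agree, and both entropies equal $1-\langle a,\mu\rangle-\langle b,\nu\rangle$.

*(ii)* The coupling $w\odot\pi^*$ lies in $\Pi^S$, so it is optimal and $w$ is exact at $0$. The limits follow from (i) and Lemma 1.

*(iii)* By (i) and Lemma 1, both $h(\varepsilon)$ and $h^w(\varepsilon)$ lie in $[h(\tau),h(\tau)+\eta]$. The two $\ell_1$ bounds follow from (7) and (1).

Let $\varepsilon<\infty$. Testing (2) with $\pi_\tau$ gives $L(\varepsilon)\le\ell(\tau)-\varepsilon h(\tau)$. We also have $L(\varepsilon)=\ell(\varepsilon)-\varepsilon h(\varepsilon)$ and $\ell(\varepsilon)\ge\ell(\tau)$. Therefore

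$$\ell(\tau)-\varepsilon h(\tau)-\varepsilon\eta\le L(\varepsilon)\le\ell(\tau)-\varepsilon h(\tau),\qquad\ell(\tau)\le\ell(\varepsilon)\le\ell(\tau)+\varepsilon\eta .$$

The same argument, with test plan $w\odot\pi_\tau$, places $L^w(\varepsilon)$ and $\ell^w(\varepsilon)$ in the same two intervals. $\blacksquare$

### C. Proof of Lemma 2

Put $z_k=\sqrt{w\odot\pi_{\tau_k}}$ entrywise. By Theorem 1 (i), (7) and (1),

$$\|z_k\|_2=1,\qquad\|z_k-z_{k'}\|_2^2\le|k-k'|\,2^{-J}.\tag{9}$$

Let $\mathcal D_0$ consist of the vectors $z_k$ with $k$ a multiple of $2^J$. For $1\le l\le J$, let $\mathcal D_l$ consist of the differences $z_k-z_{k-2^{J-l}}$ with $k\le T$ an odd multiple of $2^{J-l}$. Then $|\mathcal D_0|\le B+1$, and $|\mathcal D_l|\le B2^{l-1}$ for $l\ge1$. By (9), for every $l\ge0$,

$$\|d\|_2^2\le2^{-l}\ \ (d\in\mathcal D_l),\qquad\sum_{d\in\mathcal D_l}\|d\|_2^2\le2B.\tag{10}$$

Rounding $k$ down to multiples of $2^J,2^{J-1},\dots,1$ and telescoping writes $z_k$ as a sum of at most one vector from each $\mathcal D_l$.

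Call $e\in E$ *heavy at level $l$* if $d_e^2>16\cdot2^{l/2}B/M$ for some $d\in\mathcal D_l$. By (10), at most $2^{-l/2}M/8$ entries are heavy at level $l$. Let $G$ consist of the entries of $E$ that are heavy at no level. Since $\sum_{l\ge0}2^{-l/2}<4$, we have $|G|\ge M/2$. For $d\in\mathcal D_l$,

$$\sum_{e\in G}d_e^4\le\frac{16\cdot2^{l/2}B}{M}\,\|d\|_2^2\le\frac{16\cdot2^{-l/2}B}{M}.$$

The triangle inequality in $\ell_4$ now gives

$$\|z_k|_G\|_4\le2(B/M)^{1/4}\sum_{l\ge0}2^{-l/8}\le25\,(B/M)^{1/4}.$$

Finally, $\|(w\odot\pi_{\tau_k})|_G\|_2=\|z_k|_G\|_4^2$. $\blacksquare$

### D. Proof of Lemma 3

We need the following form of the Lovett–Meka argument [13], and include its proof.

**Lemma 4** *Let $G$ be a nonempty finite set, let $V\subset\mathbb R^G$ be a subspace of codimension at most $|G|/4$, and let $\mathcal A\subset\mathbb R^G$ be a nonempty finite set of vectors of Euclidean norm at most $\sigma>0$. There is $x\in V\cap[-1,1]^G$ with at least $|G|/8$ coordinates equal to $-1$ and*

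$$|\langle a,x\rangle|\le\sigma\sqrt{8\log(8|\mathcal A|)}\qquad(a\in\mathcal A).$$

*Proof.* Let $W_t$ be a standard Brownian motion in $\mathbb R^G$. Set $X_0=0$ and $dX_t=P_t\,dW_t$, where $P_t$ is the orthogonal projection onto

$$V_t=\{x\in V:\ x_e=0\text{ whenever }|X_t(e)|=1\}.$$

The projection changes at most $|G|$ times, so the process is defined piece by piece between stopping times. It stays in $V\cap[-1,1]^G$, and $V_t$ decreases. Let $Z$ count the coordinates of $X_4$ of modulus one. Itô's isometry gives

$$|G|\ge\mathbb E\|X_4\|_2^2=\mathbb E\int_0^4\dim V_t\,dt\ge4\big(\tfrac34|G|-\mathbb EZ\big).$$

Hence $\mathbb EZ\ge|G|/2$. As $Z\le|G|$, it follows that $\mathbb P(Z\ge|G|/4)\ge1/3$.

Each $\langle a,X_t\rangle$ is a continuous martingale with quadratic variation at most $\sigma^2t$. Therefore

$$\mathbb P\big(|\langle a,X_4\rangle|>\lambda\big)\le2e^{-\lambda^2/(8\sigma^2)}.$$

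For $\lambda=\sigma\sqrt{8\log(8|\mathcal A|)}$, these probabilities sum to at most $1/4$. Some outcome therefore satisfies all the bounds and has $Z\ge|G|/4$. One of $X_4$ and $-X_4$ is the required vector. $\blacksquare$

To prove Lemma 3, take $G$ from Lemma 2 and extend vectors in $\mathbb R^G$ by zero. Let $V$ consist of those $x$ for which every matrix $x\odot w\odot\pi_{\tau_k}$ has zero row sums, zero column sums and zero cost. The codimension of $V$ is at most $(T+1)(n+m)\le M/8\le|G|/4$.

Let $\mathcal A$ consist of the vectors

$$\big(f_ig_jw_{ij}(\pi_{\tau_k})_{ij}\big)_{(i,j)\in G},\qquad f\in\{\pm1\}^n,\ g\in\{\pm1\}^m,\ 0\le k\le T.$$

Their norms are at most $\sigma=625\sqrt{B/M}$. Since $M\le nm$, the hypothesis implies $T+1\le n+m$. Thus $|\mathcal A|\le(n+m)2^{n+m}$, and $\log(8|\mathcal A|)\le2(n+m)$ because $n+m\ge4$.

Take $x$ from Lemma 4 and put $w'=w\odot(1+x)$. This matrix is nonnegative and agrees with $w$ outside $E$. It is exact on the grid because $x\in V$. It vanishes on at least $|G|/8\ge M/16$ entries of $E$. For every $k$,

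$$\|(w'-w)\odot\pi_{\tau_k}\|_\square\le\max_{a\in\mathcal A}|\langle a,x\rangle|\le4\sigma\sqrt{n+m}=2500\sqrt{B(n+m)/M}.\qquad\blacksquare$$

### E. Proofs of Theorem 2 and Corollary 1

Let $M_0=CB(n+m)/\delta^2$. The bound $T+1\le128B/\delta^2$ gives $M_0\ge8(T+1)(n+m)$, so Lemma 3 applies in every round of Algorithm 1. The output $w$ is exact on the grid and equals $1$ on $\mathcal F$. It satisfies (6) because $B\le1+I$.

In each round $M>M_0$, and $M$ shrinks by a factor of at most $15/16$. Summing the errors backwards from the last round gives, for every $k$,

$$\|w\odot\pi_{\tau_k}-\pi_{\tau_k}\|_\square\le2500\sqrt{\frac{B(n+m)}{M_0}}\sum_{t\ge0}\Big(\frac{15}{16}\Big)^{t/2}\le\frac{80000\,\delta}{\sqrt C}=\frac\delta2 .$$

Part (i) follows from Theorem 1 (i) and (ii), since $\tau_0=0$. Any $\varepsilon$ lies in some interval $[\tau_k,\tau_{k+1}]$, on which Theorem 1 (iii) applies with $\eta\le\delta^2/32$. This proves (iii). It also proves (ii), because

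$$\|\pi^w_\varepsilon-\pi_\varepsilon\|_\square\le\|\pi^w_\varepsilon-w\odot\pi_{\tau_k}\|_1+\|w\odot\pi_{\tau_k}-\pi_{\tau_k}\|_\square+\|\pi_{\tau_k}-\pi_\varepsilon\|_1\le\frac\delta4+\frac\delta2+\frac\delta4 .\qquad\blacksquare$$

For Corollary 1, let $\mathcal F$ be a spanning tree of the complete bipartite graph, so $|\mathcal F|=n+m-1$. Given $\varepsilon\in[\tau_k,\tau_{k+1}]$, take $\tau=\tau_{k+1}>0$. By Theorem 1 (i) and (8), the vectors $u=e^a$ and $v=e^b$ represent $\pi^w_\tau$.

Any other representation has $u_iv_j=e^{a_i+b_j}$ on the tree, and hence for all $(i,j)$ by connectedness. The dense matrix $(u_ie^{-c_{ij}/\tau}v_j)$ is therefore $\pi_\tau$. By (7) and (1), $\|\pi_\tau-\pi_\varepsilon\|_1\le\delta/4$. $\blacksquare$

### F. Proof of Theorem 3

Let $r\le s/2$ be a power of two. Each dyadic $r\times r$ square $Q$ has a horizontal neighbor $Q'$ inside the same dyadic square of side $2r$. Put $\Omega_r=\bigcup_QQ\times Q'$. For $(x,y)\in\Omega_r$, the smallest dyadic square containing $x$ and $y$ has side $2r$. The sets $\Omega_r$ are therefore disjoint, and we bound $|\mathcal N\cap\Omega_r|$ for each $r$ separately.

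*Step 1: the plan at $\varepsilon=r^p$ is spread over $\Omega_r$.* Let $K(x,y)=\exp(-|(x-y)/r|^p)$. There are constants $0<\alpha\le1\le\beta$, depending only on $p$ and the norm, such that

$$K(x,y)\ge\alpha\ \text{ if }\|x-y\|_\infty\le2r,\qquad\sum_Q\max_{y\in Q}K(x,y)\le\beta\ \text{ for all }x .$$

The second bound holds because the $t$-th ring of squares around the square of $x$ has at most $8t$ members, each at sup-distance at least $(t-1)r$ from $x$.

By uniqueness $\pi_\varepsilon$ is symmetric. So (8) gives $\pi_\varepsilon(x,y)=u_xK(x,y)u_y/n$ with $u>0$ and $u_x\sum_yK(x,y)u_y=1$. Summing this identity over $x\in Q$ yields

$$\alpha\Big(\sum_{y\in Q}u_y\Big)^2\le r^2.$$

Consequently $1/u_x=\sum_yK(x,y)u_y\le\beta r/\sqrt\alpha$. With $\kappa=\alpha^2/\beta^2$ we obtain

$$\pi_\varepsilon(x,y)\ge\frac{\kappa}{nr^2}\qquad\text{on }\Omega_r.\tag{11}$$

*Step 2: localizing the error.* Let $P$ vanish outside $\mathcal N$ and satisfy $\|P-\pi_\varepsilon\|_\square\le\delta$. Let $A$ equal $P-\pi_\varepsilon$ on $\Omega_r$ and zero elsewhere.

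Given test vectors $f,g$, draw independent uniform signs $\xi_Q$. Multiply $f$ by $\xi_Q$ on $Q$ and $g$ by $\xi_Q$ on $Q'$. The expected value of the resulting test of $P-\pi_\varepsilon$ is $f^TAg$. Hence $\|A\|_\square\le\delta$, that is, $\sum_x|\langle A_x,g\rangle|\le\delta$ for every sign vector $g$, where $A_x$ is row $x$.

Khintchine's inequality [16] states that $\mathbb E|\langle v,g\rangle|\ge\|v\|_2/\sqrt2$ for uniform random signs $g$. Taking first $g=\mathbf 1$ and then $g$ random, we get

$$\sum_x|\langle A_x,\mathbf 1\rangle|\le\delta,\qquad\sum_x\|A_x\|_2\le\sqrt2\,\delta.\tag{12}$$

*Step 3: counting entries.* Let $d_x$ be the number of entries of $\mathcal N\cap\Omega_r$ in row $x$, and let $\bar d$ be their average over the rows. On $\Omega_r\setminus\mathcal N$ we have $A=-\pi_\varepsilon$. By (11) and the Cauchy–Schwarz inequality,

$$(r^2-d_x)\frac{\kappa}{nr^2}\le\sum_{y:(x,y)\in\mathcal N\cap\Omega_r}A_{xy}-\langle A_x,\mathbf 1\rangle\le\sqrt{d_x}\,\|A_x\|_2+|\langle A_x,\mathbf 1\rangle| .$$

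At least $n/2$ rows have $d_x\le2\bar d$. If $\bar d\le r^2/4$, summing over these rows and using (12) gives $\kappa/4\le(2\sqrt{\bar d}+1)\delta$. As $\delta\le\kappa/8$, this implies

$$\bar d\ge\frac{\kappa^2}{256\,\delta^2}.$$

If $\bar d>r^2/4$ and $r\ge1/\delta$, the same bound holds directly. There are $\lfloor\log_2(\delta s)\rfloor$ powers of two in $[1/\delta,s/2]$. Summing $|\mathcal N\cap\Omega_r|=n\bar d$ over them proves the theorem. $\blacksquare$

### G. Proof of Theorem 4

Write $n=2^q$ and index rows and columns by $\{0,1\}^q$. For $\Lambda>1$ put

$$c(x,y)=\sum_{l=1}^q\Lambda^l\,\mathbf 1[x_l\ne y_l],\qquad\varepsilon_l=\Lambda^{l+1/2}\quad(0\le l\le q).$$

The kernel $e^{-c/\varepsilon}$ has constant row and column sums, so $\pi_\varepsilon$ is proportional to it. Under $\pi_\varepsilon$, the event $\{x_l\ne y_l\}$ therefore has probability $1/(1+e^{\Lambda^l/\varepsilon})$. Choose $\Lambda$ so large that this probability is at most $\delta/2$ at $\varepsilon_{l-1}$ and at least $1/2-\delta/2$ at $\varepsilon_l$.

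Test Theorem 2 (ii) with $f(x)=\pm(-1)^{x_l}$ and $g(y)=(-1)^{y_l}$. The probabilities of this event under $\pi^w_\varepsilon$ and $\pi_\varepsilon$ then differ by at most $\delta/2$. So the event has probability at most $\delta$ under $\pi^w_{\varepsilon_{l-1}}$ and at least $1/2-\delta$ under $\pi^w_{\varepsilon_l}$. By (7) and the data processing inequality,

$$h^w(\varepsilon_l)-h^w(\varepsilon_{l-1})\ge\mathrm{kl}(\delta,1/2-\delta)\log2\qquad(1\le l\le q).$$

For $w=\mathbf 1_{\mathcal N}$, the quantity $H_w(\pi)-1$ is the Shannon entropy of $\pi\in\Pi^{\mathcal N}$. It lies between $\log n$ and $\log|\mathcal N|$. Summing over $l$ gives

$$\log(|\mathcal N|/n)\ge\mathrm{kl}(\delta,1/2-\delta)\log n .\qquad\blacksquare$$
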